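\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ox}{\overline{x}}
\newcommand{\op}{\overline{p}}
\newcommand{\ow}{\overline{w}}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF THE METRIC AND GRAPHICAL REGULARITY}

\textbf{OF EPIGRAPHICAL CONSTRAINT SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract: }Durea and Strugariu derived two
regularity estimates for the system $0\in F(x,p)+C$ from a condition on the
Fr\'{e}chet coderivative of $F$. We obtain both from a single inequality,
proved by applying Ekeland's principle once, on the graph of $F(\cdot,p)$,
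to the distance to $-C$. The argument uses no openness theorem and gives the
best constants. Short proofs of the related optimality conditions are
included.}

\bigskip

\noindent{\small\textbf{Keywords: }epigraphical multifunctions $\cdot$ error
bounds $\cdot$ coderivatives $\cdot$ vector optimization}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020): }49J53
$\cdot$ 49J52 $\cdot$ 90C29}

\section{Introduction and motivation}

Exact penalization of a constraint rests on an estimate of the distance to
the feasible set in terms of the data. For parametric inclusions such
estimates go back to Robinson; accounts of the subject can be found in
\cite{Mor,Ioffe,CK}. This note gives a simpler proof of the main regularity
theorem of Durea and Strugariu \cite[Theorem 3.5]{DS}.

\bigskip

We first fix the notation. Open balls are written $B(x,r)$. For a Banach
space $Y$, the symbols $\mathbb{B}_{Y}$ and $\mathbb{S}_{Y}$ stand for its
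open unit ball and its unit sphere, and $d(y,A)$ is the distance from $y$ to
a set $A$, with $d(y,\emptyset)=\infty$. Products carry the sum metric unless
another one is specified. The dual of a cone $C\subset Y$ is
$C^{\ast}:=\{y^{\ast}\in Y^{\ast}\mid y^{\ast}(k)\geq0,\ \forall k\in C\}$.

Let $X,Y$ be Banach spaces, $P$ a topological space and
$F:X\times P\rightrightarrows Y$ a multifunction with graph $\Gr F$. We write
$F_{p}:=F(\cdot,p)$. Inner semicontinuity of $F$ at $(\ox,\op,0)\in\Gr F$
means that, for each $\delta>0$, the set $F(x,p)$ meets $B(0,\delta)$ for all
$(x,p)$ in some neighborhood of $(\ox,\op)$.

\bigskip

A constraint $0\in H(x,p)$ has the solution map
$S(p):=\{x\in X\mid0\in H(x,p)\}$. In \cite{DS}, the problem of minimizing
under this constraint is penalized by means of
\begin{equation}
d(x,S(p))\leq\mu\,d(0,H(x,p)) \label{metreg}
\end{equation}
when the parameter is fixed, and by means of
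\begin{equation}
d((p,x),\Gr S)\leq\mu\,d((x,p,0),\Gr H) \label{grreg}
\end{equation}
when it is a variable of the problem. The theorem in question treats the
epigraphical case $H(x,p)=F(x,p)+C$, where $C$ is a closed convex cone. It
gives both inequalities, with $F$ on the right-hand side, under assumptions
on $F$ alone. The obstacle is that $\Gr H_{p}$ need not be closed when
$\Gr F_{p}$ is, so the criteria for closed multifunctions cannot be applied
to $H_{p}$.

The proof in \cite{DS} relies on a linear openness theorem for epigraphical
multifunctions from \cite{DSF}. It needs that theorem in a refined form, with
an explicit radius, and applies it separately for each of the two
inequalities. Later work on epigraphical multifunctions uses the theory of
error bounds \cite{DNS,NTT}. In \cite{NTT}, for instance, closedness is
restored by adding a variable $k$ which runs over the second summand; one then
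passes to the lower semicontinuous envelope of a distance function and
estimates its strong slope. For closed multifunctions, Cuong and Kruger
\cite{CK} set out the general route from Ekeland's principle, through slopes,
to coderivative conditions.

Our proof needs no openness theorem, additional variable, envelope or slope.
It rests on three observations.

\begin{itemize}
\item The cone can be put into the function to be minimized. We minimize
$d(y,-C)$ on the closed set $\Gr F_{p}$. At infeasible points, the
subgradients of this function are unit vectors of $C^{\ast}$, as the
coderivative assumption requires.

\item For the norm $\max\{\Vert x\Vert,\Vert y\Vert/(c+1)\}$, where $c$ is the
constant in that assumption, a single inequality in the dual norm controls all
the error terms. No auxiliary constant has to be adjusted.

\item Both regularity estimates are infima of the same inequality, which holds
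at points of $\Gr F$.
\end{itemize}

The ingredients are known. Ekeland's principle on a graph with a weighted
maximum metric is a device found in Ioffe \cite{Ioffe} and in
\cite[Theorem 3.1]{CK}; the latter, which corresponds to $C=\{0\}$, is the
closest in method to what follows. The distance to a convex set is a classical
measure of infeasibility (see \cite{Burke}, and \cite{Ud} for a set-valued
variant). Our contribution is to combine them so that the theorem of
\cite{DS} is reached directly, and with optimal constants.

\section{Concepts and tools}

For a subset $\Omega$ of a Banach space $W$, the Fr\'{e}chet normal cone at
$w\in\Omega$ is
\[
\widehat{N}(\Omega,w):=\Big\{w^{\ast}\in W^{\ast}\ \Big|\
\limsup_{w'\overset{\Omega}{\rightarrow}w}
\frac{w^{\ast}(w'-w)}{\Vert w'-w\Vert}\leq0\Big\},
\]
and the Fr\'{e}chet coderivative of $G:X\rightrightarrows Y$ at
$(x,y)\in\Gr G$ is given by
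\[
\widehat{D}^{\ast}G(x,y)(y^{\ast}):=\{x^{\ast}\in X^{\ast}\mid
(x^{\ast},-y^{\ast})\in\widehat{N}(\Gr G,(x,y))\}.
\]
These objects do not change under an equivalent renorming. The class of
Asplund spaces is stable under such renormings and under finite products. For
a convex function, $\partial$ is the subdifferential of convex analysis; it is
additive on continuous convex functions.

We quote two general results. The first is Ekeland's principle \cite{Eke}.

\begin{thm}
\label{eke}Let $(\Omega,d)$ be a complete metric space,
$f:\Omega\rightarrow[0,\infty)$ a continuous function, $w_{0}\in\Omega$ and
$a>0$. Then some $w\in\Omega$ satisfies $a\,d(w,w_{0})\leq f(w_{0})$ and
minimizes $f+a\,d(\cdot,w)$ on $\Omega$.
\end{thm}

The second is Fabian's approximate sum rule \cite{Fab} (see also
\cite[Theorem 2.33]{Mor}), in the case of a convex function and an indicator
function. It is the only place where the Asplund property enters Section 3.

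\begin{thm}
\label{fuzzy}Let $W$ be an Asplund space, $\Omega\subset W$ a closed set and
$\varphi:W\rightarrow\mathbb{R}$ a convex Lipschitz function which attains its
minimum over $\Omega$ at $w$. Then for every $\varepsilon>0$ there are
$w_{1}\in B(w,\varepsilon)$, $w_{2}\in\Omega\cap B(w,\varepsilon)$,
$\xi\in\partial\varphi(w_{1})$ and $\eta\in\widehat{N}(\Omega,w_{2})$ with
$\Vert\xi+\eta\Vert<\varepsilon$.
\end{thm}

We also use a standard property of the distance to a cone.

\begin{pr}
\label{cone}Let $C\subset Y$ be a closed convex cone and $q:=d(\cdot,-C)$. If
$y\notin-C$, then $\partial q(y)\subset C^{\ast}\cap\mathbb{S}_{Y^{\ast}}$.
\end{pr}

\noindent\textbf{Proof.} The function $q$ is convex and $1$-Lipschitz, so any
$y^{\ast}\in\partial q(y)$ has $\Vert y^{\ast}\Vert\leq1$. For $k\in C$, the
subgradient inequality at the point $-k$ gives
\[
0<q(y)\leq y^{\ast}(y+k)\leq\Vert y^{\ast}\Vert\,\Vert y+k\Vert.
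\]
Thus $y^{\ast}$ is bounded below on the cone $C$, so $y^{\ast}\in C^{\ast}$.
The infimum over $k$ gives $q(y)\leq\Vert y^{\ast}\Vert q(y)$, so
$\Vert y^{\ast}\Vert=1$.\hfill$\square$

\section{Regularity of the constraint system}

In this section $C\subset Y$ is a closed convex cone and
\[
S(p)=\{x\in X\mid0\in F(x,p)+C\}=\{x\in X\mid F(x,p)\cap-C\neq\emptyset\}.
\]
The assumptions below are those of \cite[Theorem 3.5]{DS}. The conclusions
there are (\ref{m}) and (\ref{g}) with the larger constants $a^{-1}$ and
$1+a^{-1}$, for each $a\in(0,c)$, on neighborhoods that may depend on $a$.
They are therefore contained in the next statement.

\begin{thm}
\label{main}Let $X,Y$ be Asplund spaces, $P$ a topological space and
$F:X\times P\rightrightarrows Y$ a multifunction with $0\in F(\ox,\op)$.
Assume that:

(i) $\Gr F_{p}$ is closed for all $p$ in a neighborhood $U_{1}$ of $\op$;

(ii) $F$ is inner semicontinuous at $(\ox,\op,0)$;

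(iii) for some $r,c>0$ and some neighborhood $U_{2}$ of $\op$, the inequality
\[
c\Vert y^{\ast}+z^{\ast}\Vert\leq\Vert x^{\ast}\Vert
\]
holds whenever $p\in U_{2}$, $(x,y)\in\Gr F_{p}\cap[B(\ox,r)\times B(0,r)]$,
$y^{\ast}\in C^{\ast}\cap\mathbb{S}_{Y^{\ast}}$,
$z^{\ast}\in2c\mathbb{B}_{Y^{\ast}}$ and
$x^{\ast}\in\widehat{D}^{\ast}F_{p}(x,y)(y^{\ast}+z^{\ast})$.

Then, for all $(x,p)$ in a neighborhood of $(\ox,\op)$,
\begin{equation}
d(x,S(p))\leq c^{-1}d(0,F(x,p)). \label{m}
\end{equation}

If $P$ is a metric space, then also, for all $(x,p)$ in a neighborhood of
$(\ox,\op)$,
\begin{equation}
d((p,x),\Gr S)\leq\max\{1,c^{-1}\}\,d((x,p,0),\Gr F). \label{g}
\end{equation}
\end{thm}

\noindent\textbf{Proof.} Put $\sigma:=r/(2c+2)$ and
$O:=B(\ox,r/2)\times(U_{1}\cap U_{2})\times B(0,c\sigma)$. We show that
\begin{equation}
d(x_{0},S(p))\leq c^{-1}\Vert y_{0}\Vert\quad\text{for every }
(x_{0},p,y_{0})\in O\cap\Gr F. \label{key}
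\end{equation}
Equip $X\times Y$ and its dual with the mutually dual norms
\[
|(x,y)|:=\max\Big\{\Vert x\Vert,\frac{\Vert y\Vert}{c+1}\Big\},\qquad
|(x^{\ast},y^{\ast})|_{\ast}=\Vert x^{\ast}\Vert+(c+1)\Vert y^{\ast}\Vert.
\]
Fix $(x_{0},p,y_{0})\in O\cap\Gr F$ and any $a$ with
$\Vert y_{0}\Vert/\sigma<a<c$. Apply Theorem \ref{eke} to
$(x,y)\mapsto q(y)=d(y,-C)$ on the closed set $\Gr F_{p}$. Since
$q(y_{0})\leq\Vert y_{0}\Vert$, we get a point $w=(u,v)\in\Gr F_{p}$ which
satisfies
\begin{equation}
|w-(x_{0},y_{0})|\leq a^{-1}\Vert y_{0}\Vert<\sigma \label{near}
\end{equation}
and minimizes on $\Gr F_{p}$ the convex Lipschitz function
\[
\varphi(x,y):=q(y)+a|(x,y)-w|.
\]
By (\ref{near}), $\Vert u-\ox\Vert<r/2+\sigma<r$ and
$\Vert v\Vert<c\sigma+(c+1)\sigma<r$.

Suppose that $v\notin-C$. Take $w_{1},w_{2},\xi,\eta$ from Theorem
\ref{fuzzy}, with $\varepsilon\leq c-a$ so small that
$w_{1}\notin X\times(-C)$ and $w_{2}\in B(\ox,r)\times B(0,r)$. By additivity
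of $\partial$ and Proposition \ref{cone}, $\xi=(0,y^{\ast})+\zeta$ with
$y^{\ast}\in C^{\ast}\cap\mathbb{S}_{Y^{\ast}}$ and $|\zeta|_{\ast}\leq a$.
Define $x^{\ast}$ and $z^{\ast}$ by $\eta=(x^{\ast},-y^{\ast}-z^{\ast})$. Then
$x^{\ast}\in\widehat{D}^{\ast}F_{p}(w_{2})(y^{\ast}+z^{\ast})$ and
\[
\Vert x^{\ast}\Vert+(c+1)\Vert z^{\ast}\Vert=|\xi+\eta-\zeta|_{\ast}
<\varepsilon+a\leq c.
\]
In particular $\Vert z^{\ast}\Vert<2c$, so (iii) applies and gives the
contradiction
\[
c=c\Vert y^{\ast}\Vert\leq c\Vert y^{\ast}+z^{\ast}\Vert+c\Vert z^{\ast}\Vert
\leq\Vert x^{\ast}\Vert+c\Vert z^{\ast}\Vert<c.
\]
Hence $v\in-C$, so $u\in S(p)$, and (\ref{near}) yields
$d(x_{0},S(p))\leq a^{-1}\Vert y_{0}\Vert$. Letting $a\uparrow c$ proves
(\ref{key}).

For $(x,p)$ near $(\ox,\op)$, assumption (ii) shows that $F(x,p)$ meets
$B(0,c\sigma)$. Taking the infimum in (\ref{key}), with $x_{0}=x$, over
$y_{0}\in F(x,p)\cap B(0,c\sigma)$ gives (\ref{m}).

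Now let $P$ be metric, and choose $\delta>0$ such that $O$ contains the ball
$B((\ox,\op,0),2\delta)$ of the sum metric. Let
$\Vert x-\ox\Vert+d(p,\op)<\delta$. As $(\ox,\op,0)\in\Gr F$, the distance
$d((x,p,0),\Gr F)$ can be computed using only the points
$(x_{0},p_{0},y_{0})\in\Gr F$ at distance less than $\delta$ from $(x,p,0)$.
These lie in $O$, so by (\ref{key}) each of them satisfies
\begin{align*}
d((p,x),\Gr S)&\leq d(p,p_{0})+\Vert x-x_{0}\Vert+d(x_{0},S(p_{0}))\\
&\leq\max\{1,c^{-1}\}\big(d(p,p_{0})+\Vert x-x_{0}\Vert+\Vert y_{0}\Vert\big).
\end{align*}
Taking the infimum gives (\ref{g}).\hfill$\square$

\bigskip

Neither constant can be lowered. Take $X=Y=P=\mathbb{R}$, $C=[0,\infty)$,
$F(x,p)=\{cx\}$ and $\ox=\op=0$. The assumptions hold, with equality in (iii),
and $S(p)=(-\infty,0]$. For $x>0$, the left-hand sides of (\ref{m}) and
(\ref{g}) equal $x$, while $d(0,F(x,p))=cx$ and
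$d((x,p,0),\Gr F)=\min\{1,c\}x$. So both inequalities are equalities.

Note also that (ii) was not used for (\ref{g}), and that the proof allows
$C=\{0\}$. This choice gives \cite[Theorem 3.3]{DS}, the corresponding result
for closed multifunctions.

\section{Applications}

An inequality of the form (\ref{key}) is also all that is needed for the
optimality conditions in \cite[Theorems 4.2--4.4]{DS}. To see this, we
penalize on the graph of the constraint mapping. This device is known (see
\cite{YY} and \cite[Chapter 5]{Mor}), and we include the argument to complete
the picture.

Here $N$, $\partial$ and $D_{N}^{\ast}$ are the limiting normal cone,
subdifferential and normal coderivative of \cite{Mor}. A mapping $g$ is
strictly Lipschitz at $\ow$ if it is Lipschitz near $\ow$ and, for each $h$ in
some neighborhood of $0$, the sequence $t_{n}^{-1}(g(w_{n}+t_{n}h)-g(w_{n}))$
has a norm convergent subsequence whenever $w_{n}\rightarrow\ow$ and
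$t_{n}\downarrow0$. We use two calculus rules, valid in Asplund spaces
\cite[Theorem 3.36 and Corollary 3.43]{Mor}. If $f_{1},f_{2}$ are locally
Lipschitz and $\ow$ is a local minimizer of $f_{1}+f_{2}$ on a closed set
$\Omega$, then
\begin{equation}
0\in\partial f_{1}(\ow)+\partial f_{2}(\ow)+N(\Omega,\ow). \label{sum}
\end{equation}
If $g$ is strictly Lipschitz at $\ow$ and $s$ is a real Lipschitz function,
then
\begin{equation}
\partial(s\circ g)(\ow)\subset\bigcup_{z^{\ast}\in\partial s(g(\ow))}
\partial(z^{\ast}\circ g)(\ow). \label{chain}
\end{equation}

\begin{thm}
\label{opt}Let $W,Y,Z$ be Asplund spaces and $K\neq Z$ a closed convex cone in
$Z$ with nonempty interior. Let $G:W\rightrightarrows Y$ have closed graph,
with $0\in G(\ow)$, and assume that, for some $\mu>0$,
\begin{equation}
d(w,G^{-1}(0))\leq\mu\Vert y\Vert\quad\text{for all }(w,y)\in\Gr G
\text{ near }(\ow,0). \label{calm}
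\end{equation}
Let $g:W\rightarrow Z$ be strictly Lipschitz at $\ow$, with
$g(w)-g(\ow)\notin-\inte K$ for all $w\in G^{-1}(0)$ near $\ow$. Then for each
$e\in\inte K$ there are $z^{\ast}\in K^{\ast}$ with $z^{\ast}(e)=1$ and
$y^{\ast}\in Y^{\ast}$ such that
\[
0\in\partial(z^{\ast}\circ g)(\ow)+D_{N}^{\ast}G(\ow,0)(y^{\ast}).
\]
\end{thm}

\noindent\textbf{Proof.} We may assume $g(\ow)=0$. The set
$A:=\{z^{\ast}\in K^{\ast}\mid z^{\ast}(e)=1\}$ is convex and weak$^{\ast}$
closed, and it is bounded because $e\in\inte K$. By separation, each
$z\notin-\inte K$ admits some $z^{\ast}\in A$ with $z^{\ast}(z)\geq0$; in
particular $A\neq\emptyset$. Hence the Gerstewitz functional
$s(z):=\sup_{z^{\ast}\in A}z^{\ast}(z)$ is Lipschitz, is nonnegative outside
$-\inte K$, and has $\partial s(0)=A$.

The function $f:=s\circ g$ is Lipschitz near $\ow$, with constant $\ell$, say,
and $f\geq0=f(\ow)$ on $G^{-1}(0)$ near $\ow$. When $w$ is near $\ow$, so are
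its almost nearest points in $G^{-1}(0)$. Therefore
\[
f(w)\geq-\ell\,d(w,G^{-1}(0))\geq-\ell\mu\Vert y\Vert
\]
for $(w,y)\in\Gr G$ near $(\ow,0)$. Thus $(\ow,0)$ is a local minimizer of
$f(w)+\ell\mu\Vert y\Vert$ on $\Gr G$. By (\ref{sum}), there are
$w^{\ast}\in\partial f(\ow)$ and $y^{\ast}\in Y^{\ast}$ with
$(-w^{\ast},-y^{\ast})\in N(\Gr G,(\ow,0))$, that is,
$-w^{\ast}\in D_{N}^{\ast}G(\ow,0)(y^{\ast})$. By (\ref{chain}),
$w^{\ast}\in\partial(z^{\ast}\circ g)(\ow)$ for some
$z^{\ast}\in A$.\hfill$\square$

\bigskip

For a fixed parameter $p$, take $W=X$ and $G=H_{p}$. Then (\ref{metreg})
implies (\ref{calm}), and we obtain \cite[Theorem 4.2]{DS} without its
assumption that $H$ is Lipschitz-like. For a variable parameter in an Asplund
space $P$, take $W=X\times P$ and $G=H$. Since
$d((x,p,0),\Gr H)\leq\Vert y\Vert$ for $y\in H(x,p)$, inequality (\ref{grreg})
implies (\ref{calm}), and we obtain \cite[Theorem 4.3]{DS}. The scalar result
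\cite[Theorem 4.4]{DS} is the case $Z=\mathbb{R}$, $K=[0,\infty)$, $e=1$,
because real locally Lipschitz functions are strictly Lipschitz.

\end{document}
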